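\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Nil}{\mathcal{N}}
\newcommand{\du}{\mathfrak{d}}
\newcommand{\gu}{\mathfrak{g}}
\newcommand{\nil}{\mathfrak{n}}
\newcommand{\tor}{\mathfrak{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\title[Higher bracket dissipation and port control]{Higher bracket dissipation and almost global port control of Lie-Poisson systems on compact coadjoint orbits}
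\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite dimensional, symmetry actuated Lie-Poisson systems are studied on a compact coadjoint orbit. We assume the Lie algebra rank condition, and a local nondegeneracy condition at the critical points of one shaped energy. Every linearly stabilizable equilibrium can then be stabilized almost globally by a polynomial feedback. Over the whole orbit the closed loop is a dissipative port Hamiltonian system, whose Hamiltonian is a Morse function with no other local minimum. Neither a definiteness condition nor a global detectability condition is needed. The result is applied to the satellite with a rotor, and to generic rigid bodies on compact semisimple groups which carry a single rotor.
\end{abstract}

\maketitle

\section{Introduction}

Energy shaping stabilizes a mechanical system by giving the closed loop a new energy with a minimum at the desired equilibrium. For systems with symmetry the usual tool is the method of controlled Lagrangians (CL, \cite{BLM01,BCLMW00}). Its Hamiltonian counterpart is interconnection and damping assignment passivity based control (IDA-PBC, \cite{OSME02,BO26}). This asks for a closed loop
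\begin{equation}\label{e:IDA}
 \dot x=\big(\Pi_d(x)-\mathcal R_d(x)\big)\,dh_d(x)
\end{equation}
with $\Pi_d$ skew symmetric and $\mathcal R_d$ symmetric and positive semi-definite.

Hochgerner \cite{H23} has combined both methods with the double bracket dissipation of \cite{BKMR96}. For a Kaluza-Klein Hamiltonian on a product $\du^*\times\gu^*$ of dual Lie algebras, actuated in $\gu^*$, \cite[Theorem~2.13]{H23} gives an explicit feedback and a quartic $h_d$ for which \eqref{e:IDA} holds. Three things can prevent this feedback from stabilizing a given equilibrium almost globally. The Hessian of the energy is changed in only $\dim\gu$ directions. The damping may vanish along non-constant trajectories. Finally, $h_d$ may have several local minima.

No control can change the coadjoint orbit $\Orb\subset\du^*$, so the problem is posed on $\Orb\times\gu^*$. We take $\Orb$ to be compact and make two assumptions, neither of which involves the target equilibrium. The first, (A1), is the Lie algebra rank condition away from the critical points of one shaped energy. The second, (A2), is local. It holds if these critical points are nondegenerate and linearly controllable. The contributions are as follows.
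\begin{enumerate}[(1)]
\item
Proposition~\ref{p:diss} shows that a small static feedback dissipates a slightly modified energy on any compact set where some iterated Lie bracket changes the energy. Double bracket and Jurdjevic-Quinn damping \cite{JQ78} use only the brackets which contain a single control field.
\item
Theorem~\ref{t:main} is the main result. Under (A1) and (A2), linear stabilizability of an equilibrium is necessary and sufficient for the existence of a polynomial feedback such that \eqref{e:IDA} holds on all of $\Orb\times\gu^*$, with $\mathcal R_d>0$ and a proper polynomial Morse function $h_d$ whose only local minimum is that equilibrium.
\item
In Section~\ref{s:sat} rotation of the satellite about its middle axis, with a prescribed sense, is stabilized almost globally. The feedback of \cite{H23} cannot do this.
\item
Section~\ref{s:body} shows that, for a given orbit of a compact semisimple group and almost all inertia data, a single rotor can stabilize any one of the steady rotations almost globally. On a regular orbit of $\mathrm{SU}(k)$ at least $k!-2$ of these cannot be made even locally asymptotically stable by the feedback of \cite{H23}.
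\end{enumerate}

The idea behind (1) is to use the motion itself as a clock. A rapidly oscillating control makes all brackets available, and its averaged effect is again Hamiltonian. Clocks exist only locally, and the errors which arise in passing between them are removed by a stabilizing feedback on a nilpotent group. For (2) it remains to remove the unwanted minima. This is done by using one component of the actuated momentum as a smooth hysteresis switch.

Several ingredients are borrowed. Reference controls with controllable linearization are the basis of Coron's return method \cite{C92,S92}. The generation of brackets by oscillation is classical (\cite{L97}), and the feedback on the nilpotent group is built by forwarding (\cite{MP96}). The closest earlier work on (1) is \cite{C94}, which obtains controllable linearizations along the trajectories of generic non-vanishing closed loops and applies this to stabilization. A generic feedback destroys conservation of energy, however, and the point here is to retain it to high order. Hysteresis between a local and a global controller is known in hybrid form (\cite{P01}). The surgery in Section~\ref{ss:min} is modelled on the creation and cancellation of critical points in Morse theory (\cite{M65}), and Morse functions with a single minimum are used for fully actuated systems in \cite{KR90}.

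Unlike \cite[Theorem~2.13]{H23}, the construction does not give a closed formula, and it does not cover non-compact orbits or infinite dimensional groups.

\section{Feedback control of Lie-Poisson systems}\label{s:fb}

\subsection{Controlled equations of motion}
Let $\D$ and $\G$ be connected finite dimensional Lie groups with Lie algebras $\du$ and $\gu$. We use the body representation. The space representation is obtained by reversing the sign of the brackets. Inner products $\mu_0:\du\to\du^*$ and $\I_0:\gu\to\gu^*$ and a linear map $\A_0:\du\to\gu$ define the Kaluza-Klein Hamiltonian
\[
 h_0(\nu,\alpha)=\tfrac12\langle\nu-\A_0^*\alpha,\mu_0^{-1}(\nu-\A_0^*\alpha)\rangle+\tfrac12\langle\alpha,\I_0^{-1}\alpha\rangle .
\]
The controlled equations are
\begin{equation}\label{e:LP}
 \dot\nu=\ad(\delta h_0/\delta\nu)^*\nu,\qquad
 \dot\alpha=\ad(\delta h_0/\delta\alpha)^*\alpha+\mathcal U .
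\end{equation}
Fix a compact coadjoint orbit $\Orb\subset\du^*$ of dimension $n>0$. Let $X_f=\ad(\delta f/\delta\nu)^*\nu$ be the Hamiltonian vector field of $f$ on $\Orb$. Identify $\gu=\gu^*=\R^m$ by an $\I_0$-orthonormal basis and put
\[
 H(\nu)=\tfrac12\langle\nu,\mu_0^{-1}\nu\rangle,\qquad
 b=(b_1,\dots,b_m)=-\A_0\mu_0^{-1}\nu,\qquad X_a=X_{b_a}.
\]
With the new input $w=\ad(\delta h_0/\delta\alpha)^*\alpha+\mathcal U$, system \eqref{e:LP} reads
\begin{equation}\label{e:sys}
 \dot\nu=F_\alpha(\nu),\qquad\dot\alpha=w,\qquad F_\alpha:=X_H+\sum_a\alpha_aX_a .
\end{equation}
We write $F_k$ when $\alpha$ is replaced by a smooth map $k:\Orb\to\R^m$.

As in \cite{H23}, let $C:\du^*\to\gu^*$ be linear and such that $\mu_C=(1+\A_0^*C)^{-1}\mu_0$ is an inner product. For $\alpha_0\in\R^m$ define on $\Orb$
\[
 V=\tfrac12\langle\nu,\mu_C^{-1}\nu\rangle+\langle\alpha_0,b\rangle,\qquad
 N_a=X_aV,\qquad F_{\rm db}=X_V-\sum_aN_aX_a .
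\]
Then $X_V=F_{\alpha_0-C\nu}$, and the double bracket field $F_{\rm db}$ satisfies $F_{\rm db}V=-|N|^2$. Its zeros are the critical points of $V$. We assume that, for one choice of $C$ and $\alpha_0$ (both may be zero), the following holds.
\begin{enumerate}
\item[(A1)]
The Lie algebra generated by $X_H,X_1,\dots,X_m$ spans $T_\nu\Orb$ at every $\nu$ which is not a critical point of $V$.
\item[(A2)]
Each critical point of $V$ is a hyperbolic zero of $F_{\rm db}$ and an isolated common zero of the functions $X_V^jN$, $j\ge0$.
\end{enumerate}
In (A1) one may replace $X_H$ by $X_V$, since this does not change the $C^\infty$-module generated by the fields.

\begin{lemma}\label{l:kalman}
Let $p$ be a nondegenerate critical point of $V$ and $A=DX_V(p)$. If the vectors $A^jX_a(p)$ span $T_p\Orb$, then \textup{(A2)} holds at $p$.
\end{lemma}

\begin{proof}
The map $A$ is skew with respect to the Hessian $Q$ of $V$. Hence the covectors $d(X_V^jN_a)=\pm Q(A^jX_a,\cdot)$ span $T_p^*\Orb$, and $p$ is an isolated common zero. Let $A'=DF_{\rm db}(p)=A-\sum X_a\,dN_a$, and suppose $A'v=i\omega v$ with $\omega$ real. Then $0=\operatorname{Re}Q(A'v,\bar v)=-\sum|dN_a(v)|^2$. So $Av=i\omega v$, all the above covectors annihilate $v$, and $v=0$.
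\end{proof}

\subsection{Strict pairs}
A vector field $Z$ and a function $h$ are called a \emph{strict pair} if $Z$ has finitely many zeros, $Zh<0$ at all other points, and for each zero $x_0$ we have $dh(x_0)=0$ and $Zh\le-c|x-x_0|^2$ near $x_0$, with $c>0$. For $L=DZ(x_0)$ and $P=D^2h(x_0)$ the last condition says $PL+L^\top P<0$. By the inertia theorem, $x_0$ is hyperbolic, $h$ is a Morse function, and the Morse index equals the unstable dimension. In particular the sinks of $Z$ are the local minima of $h$.

\begin{lemma}\label{l:strict}
\begin{enumerate}[\upshape(1)]
\item
If $Z$ has finitely many zeros, all hyperbolic, and $Zh<0$ elsewhere, then $h$ can be changed near the zeros so that the pair is strict.
\item
Let $(Z,h)$ be strict and let the vector field $Z_1$ have compact support. For small $\eps$ there is a compactly supported diffeomorphism $\psi_\eps$ such that $(Z+\eps Z_1,h\circ\psi_\eps)$ is strict.
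\item
If $(Z,h)$ is strict, then $Z=(\Pi-\mathcal R)dh$ for smooth tensors $\Pi$ and $\mathcal R$, where $\Pi$ is skew and $\mathcal R$ is symmetric and positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At a zero $Zh$ is maximal, so $dh\circ DZ=0$ and $dh=0$. Take a quadratic form $q$ with $Zq\le-c|x-x_0|^2$ near $x_0$, cut it off, and add a small multiple to $h$.

(2) The zeros move smoothly with $\eps$. Choose $\psi_\eps$, smooth in $\eps$ and with $\psi_0=\mathrm{id}$, to move them back. Then $Z'=(\psi_\eps)_*(Z+\eps Z_1)$ satisfies $|Z'-Z|=O(\eps|x-x_0|)$ near each zero. Hence $|(Z'-Z)h|\le O(\eps)|Zh|$ everywhere.

(3) We need a tensor $M$ with negative definite symmetric part and $M\,dh=Z$. These conditions are convex, so local solutions suffice. In a chart centered at a zero write $Z=L(x)x$ and $dh=P(x)x$, and take $M=LP^{-1}$. Elsewhere fix a Riemannian metric and take
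$M=|\nabla h|^{-2}\big((Zh)\,\mathrm{id}+Z\otimes\nabla h-\nabla h\otimes Z\big)$.
\end{proof}

By \cite{W69}, an asymptotically stable equilibrium or periodic orbit has a smooth, proper, strictly decreasing Lyapunov function on its basin. If the stability is exponential, the argument for (1) makes this function and its derivative nondegenerate in the normal directions. Lyapunov functions of sinks and periodic orbits are always chosen in this way.

We fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,\frac14]$, $\sigma=1$ on $[\frac34,\infty)$, $\sigma(\frac12)=\frac12$ and $\sigma'(\frac12)>0$.

\subsection{Controlled dissipation through higher brackets}
Let $\nil$ be the free nilpotent Lie algebra of some fixed step with generators $E_0,\dots,E_m$. Let $\nil_0$ be the ideal generated by $E_1,\dots,E_m$, and let $\Nil_0\subset\Nil$ be the corresponding simply connected groups, realized as matrix groups. Put $E(u)=E_0+\sum u_aE_a$. For $Y\in E_0+\nil_0$ the equation
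\begin{equation}\label{e:nil}
 \gamma'=\gamma E(u)-Y\gamma
\end{equation}
is a control system on $\Nil_0$. Its solutions are $\gamma(s)=e^{-sY}\gamma(0)\Sigma_u(s)$, where $\Sigma_u'=\Sigma_uE(u)$ and $\Sigma_u(0)=1$.

\begin{lemma}\label{l:nil}
There are $Y\in E_0+\nil_0$ and a bounded smooth map $\kappa:\Nil_0\times\R/\mathbb Z\to\R^m$ such that \eqref{e:nil} with $u=\kappa(\gamma,s)$ has a $1$-periodic solution which is globally asymptotically and locally exponentially stable.
\end{lemma}

\begin{proof}
For $Y=E_0$ the strong accessibility algebra of \eqref{e:nil} consists of all left invariant fields. For an analytic system whose strong accessibility algebra has full rank, the linearization along the trajectory of a generic smooth control is controllable (\cite{S92}). Thus $u\mapsto\Sigma_u(1)\in e^{E_0}\Nil_0$ has surjective differential at some smooth $\bar u$. This persists when $\bar u$ is cut off near $0$ and $1$, so we may take $\bar u$ smooth and $1$-periodic. Set $Y=\log\Sigma_{\bar u}(1)$. Then $\bar\gamma=e^{-sY}\Sigma_{\bar u}$ is a $1$-periodic solution with controllable linearization.

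Choose normal subgroups $\Nil_0=\mathcal Z_0\supset\dots\supset\mathcal Z_d=\{1\}$ of $\Nil$ such that $\mathcal Z_i/\mathcal Z_{i+1}\cong\R$ is central in $\Nil/\mathcal Z_{i+1}$. The system descends to each $\Nil_0/\mathcal Z_i$. We stabilize $\bar\gamma$ there by induction on $i$, keeping $\kappa=\bar u$ along $\bar\gamma$ and starting from $\kappa=\bar u$.

Write the points of $\Nil_0/\mathcal Z_{i+1}$ as $(\gamma,z)\in(\Nil_0/\mathcal Z_i)\times\R$. Central translations are symmetries, so $z'=c(\gamma,u)$ with $c$ affine in $u$. Suppose that $\kappa$ stabilizes the $\gamma$-system, with Lyapunov function $W(\gamma,s)$. Define
\[
 \zeta=z-\bar z(s)+\int_s^\infty\big(c(\gamma(t),\kappa(\gamma(t),t))-c(\bar\gamma(t),\bar u(t))\big)\,dt ,
\]
where $\gamma(t)$ is the closed loop solution through $(\gamma,s)$. By exponential convergence $\zeta$ is smooth. It is periodic in $s$, and it is conserved when $u=\kappa$.

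Let $v_a$ be the derivative of the proper function $W+\zeta^2$ along the $a$-th control field, and use the feedback $\kappa-v/(1+|v|^2)$. Then $W+\zeta^2$ is nonincreasing. On a solution where it is constant we have $\gamma=\bar\gamma$, $v=0$ and $\zeta$ constant. If this constant were not zero, the control fields would annihilate $\zeta$ along the periodic solution. Then $d\zeta$ would be conserved by the linearized control system, contradicting controllability. LaSalle's principle gives global asymptotic stability. The same argument, applied to the linearization and the quadratic part of $W+\zeta^2$, gives exponential stability.
\end{proof}

\begin{proposition}\label{p:diss}
Let $K\subset\Orb$ be compact. Suppose that for each $\nu\in K$ the Lie algebra generated by $X_V,X_1,\dots,X_m$ contains a field $X$ with $XV(\nu)\ne0$. Then there are smooth maps $u:\Orb\to\R^m$ and $h:\Orb\to\R$, with $\|u\|_{C^0}$ and $\|h-V\|_{C^1}$ arbitrarily small, such that
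\[
 \Big(X_V+\sum_au_aX_a\Big)h<0\quad\text{on }K .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the averaged field.}
There are a compact neighborhood $K'$ of $K$ and an integer $r$ such that at each point of $K'$ some bracket $X$ of length at most $r$ has $XV\ne0$. In particular $X_V\neq0$ on $K'$. Take $\nil$ of step $4r$, and take $Y$ and $\kappa$ from Lemma~\ref{l:nil}. For small $\tau>0$ let $\iota$ be the linear map which sends a bracket of length at most $4r$ in $E_0,E_a$ to the same bracket in $\tau X_V,\tau^2X_a$. In every $C^k$-norm,
\begin{equation}\label{e:iota}
 \iota A=O(\tau),\qquad \iota A=O(\tau^2)\ \text{ for }A\in\nil_0,\qquad
 [\iota A,\iota B]=\iota[A,B]+O(\tau^{4r+1}).
\end{equation}
Brackets of Hamiltonian fields are Hamiltonian, so $\iota Y=\tau X_{V_\tau}$ with $V_\tau=V+O(\tau)$. Let $(E_I)$ be a basis of $\nil_0$ consisting of brackets of generators, and define
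\[
 \Delta(\nu)=-\sum_I\big((\iota E_I)V_\tau\big)(\nu)\,E_I,\qquad
 Z(\nu)=\tau^{-1}\iota\big(Y+\Delta(\nu)\big)(\nu).
\]
Then $\Delta=O(\tau^2)$ and $Z=X_V+O(\tau)$ in $C^1$. A bracket of length at most $r$ carries a factor of at least $\tau^{2r}$. Therefore
\begin{equation}\label{e:gain}
 ZV_\tau=-\tau^{-1}\sum_I\big((\iota E_I)V_\tau\big)^2\le-c\,\tau^{4r-1}\quad\text{on }K' .
\end{equation}
We shall conjugate $Z$ to a closed loop field up to an error $O(\tau^{4r})$.

\emph{Step 2: local clocks.}
Cover $K'$ by finitely many sets $\{\ell_j^+>0,\ \ell_j^->0\}$, each relatively compact in a flow box with coordinates $(\theta_j,y_j)$, where $X_V=\partial/\partial\theta_j$ and $\ell_j^\pm=r_j^2-|y_j|^2\pm\theta_j$. Put
\[
 \psi_j=\sigma(\ell_j^+/\tau)\,\sigma(\ell_j^-/\tau),\qquad
 \chi_j=\psi_j\prod_{i<j}(1-\psi_i),\qquad
 \hat\kappa(\nu,\gamma)=\sum_j\chi_j(\nu)\,\kappa\big(\gamma,\theta_j(\nu)/\tau\big).
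\]
For small $\tau$ we have $\sum\chi_j=1$ on $K'$. In the fast time $s=t/\tau$ consider
\begin{equation}\label{e:skew}
 \nu'=\tau Z(\nu),\qquad
 \gamma'=\gamma E\big(\hat\kappa(\nu,\gamma)\big)-\big(Y+\Delta(\nu)\big)\gamma=:\Theta(\nu,\gamma).
\end{equation}
Fix $T>0$ and a neighborhood $K''$ of $K$ such that, for small $\tau$, the trajectories of $Z$ through $K''$ lie in $K'$ for $-T\le t\le0$. For $\nu\in K''$ let $\Gamma(\nu)=\gamma(0)$, where \eqref{e:skew} is solved with $\nu(0)=\nu$ and $\gamma(-T/\tau)=1$. The map $\Gamma$ is smooth.

Since $Z\ell_j^\pm=\pm1+O(\tau)$, the times $s\in[-T/\tau,0]$ at which some $\psi_j$ lies strictly between $0$ and $1$ are covered by a bounded number of intervals of bounded length. Here and below all bounds are independent of $\tau$ and $\nu$. On these intervals the control is bounded, so bounded sets of $\Nil_0$ stay bounded. On each complementary interval one $\chi_j$ equals $1$, and $(\gamma,\theta_j/\tau)$ solves an $O(\tau)$-perturbation of the closed loop of Lemma~\ref{l:nil} on $\Nil_0\times\R/\mathbb Z$. The Lyapunov function of that system shows that the solution stays bounded, enters a prescribed neighborhood of the periodic orbit within bounded time, and remains there until the interval ends. In a sufficiently small such neighborhood the quadratic part of the Lyapunov function decays exponentially along the variational equation for $\gamma$. The total time spent elsewhere is bounded.

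It follows that $\gamma$ is bounded, and that the propagator of its variational equation satisfies $\|\Phi(s,s_0)\|=O(e^{-c(s-s_0)})$ for $s\ge s_0$. Moreover $\partial_\nu\Theta=O(\tau^{-1})$ and $\partial\nu(s)/\partial\nu(0)=O(1)$. Variation of constants gives
\begin{equation}\label{e:Gamma}
 \Gamma=O(1),\qquad d\Gamma=O(\tau^{-1}),\qquad
 d\Gamma(\tau Z)=\Theta(\nu,\Gamma)+O(e^{-cT/\tau}).
\end{equation}
The last error term is the derivative with respect to the initial time, which equals $-\Phi(0,-T/\tau)\,\Theta(\nu(-T/\tau),1)$.

\emph{Step 3: conjugation.}
For $\gamma=e^A$ in a bounded subset of $\Nil_0$, let $\Psi_\gamma=\exp(\iota A)$ be the time one flow of $\iota A$. Taylor's formula in $t$ and \eqref{e:iota} give
\[
 \exp(t\,\iota A)_*\,\iota B=\iota(e^{-t\ad A}B)+O(\tau^{4r+1}),\qquad0\le t\le1 .
\]
The variation of $\Psi_\gamma$ along a curve $A(s)$ is the vector field $\int_0^1\exp(t\,\iota A)_*\,\iota A'\,dt$. Up to $O(\tau^{4r+1})$ it therefore equals $\iota(\gamma^{-1}\gamma')$, while $(\Psi_\gamma)_*\iota B$ equals $\iota(\Ad(\gamma^{-1})B)$.

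Define $\Xi(\nu)=\Psi_{\Gamma(\nu)}(\nu)$. By \eqref{e:iota} and \eqref{e:Gamma}, $\Xi$ is $O(\tau)$-close to the identity in $C^1$. So it has a smooth inverse on a fixed neighborhood of $K$. By \eqref{e:Gamma}, up to $O(\tau^{4r+1})$,
\[
 d\Xi(\tau Z)=\iota\Big(\Ad(\Gamma^{-1})(Y+\Delta)+\Gamma^{-1}\Theta(\nu,\Gamma)\Big)(\Xi(\nu))
 =\iota\Big(E\big(\hat\kappa(\nu,\Gamma)\big)\Big)(\Xi(\nu)).
\]
Thus $\Xi_*Z=X_V+\sum u_aX_a+O(\tau^{4r})$ with $u=\tau\hat\kappa(\cdot,\Gamma)\circ\Xi^{-1}=O(\tau)$. The function $h=V_\tau\circ\Xi^{-1}$ is $O(\tau)$-close to $V$ in $C^1$, and \eqref{e:gain} yields
\[
 \Big(X_V+\sum_au_aX_a\Big)h\le-c\,\tau^{4r-1}+O(\tau^{4r})<0\quad\text{on }K .
\]
A fixed cutoff extends $u$ and $h-V$ to $\Orb$.
\end{proof}

This proof uses only that $V$ and the $b_a$ are smooth functions on a compact symplectic manifold.

\begin{proposition}\label{p:base}
Under \textup{(A1)} and \textup{(A2)} there is a strict pair $(F_{k^0},V_0)$ on $\Orb$ whose zeros are the critical points of $V$.
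\end{proposition}

\begin{proof}
Let $\Lambda$ be the set of common zeros of the $X_V^jN$ which are not critical points of $V$. By (A2) it is compact. By analyticity it is invariant under $X_V$, and hence under the flow $\phi_t$ of $F_{\rm db}$. If $V(\phi_1(\nu))=V(\nu)$, then $N$ vanishes along this piece of trajectory, so $\nu$ is critical or lies in $\Lambda$.

Let $K$ be a compact neighborhood of $\Lambda$ without critical points, and let $\chi$ be supported in $K$ and equal to $1$ on an open set $\Omega\supset\Lambda$. By (A1), Proposition~\ref{p:diss} applies to $K$. Put
\[
 V'=V+\chi(h-V),\qquad F'=X_V+\sum_a(\chi u_a-X_aV')X_a .
\]
Then $F'$ has the form $F_{k^0}$, and $F'V'<0$ on $\Omega$. The pair $(F',V')$ agrees with $(F_{\rm db},V)$ outside $K$ and is arbitrarily $C^0$-close to it. So the flow $\phi'_t$ of $F'$ is uniformly close to $\phi_t$ for $0\le t\le1$.

We claim that $V'\circ\phi_1'<V'$ except at the critical points of $V$. Trajectories which start in a fixed neighborhood of $\Lambda$ stay in $\Omega$ for unit time. Those which start in a fixed neighborhood of the critical points stay outside $K$. On the remaining compact set $V\circ\phi_1-V$ has a negative maximum, and the inequality persists. This proves the claim.

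The function $\int_0^1V'\circ\phi_t'\,dt$ has derivative $V'\circ\phi_1'-V'$ along $F'$. Now apply (A2) and Lemma~\ref{l:strict}(1).
\end{proof}

\subsection{Steering the minima to the target}
Let $x_e=(\nu_e,\alpha_e)\in\Orb\times\gu^*$ satisfy $F_{\alpha_e}(\nu_e)=0$, and put $A_e=DF_{\alpha_e}(\nu_e)$. We call $x_e$ \emph{linearly stabilizable} if the Hautus condition
\begin{equation}\label{e:hautus}
 \operatorname{im}(A_e-\lambda)+\operatorname{span}_{\mathbb C}\{X_1(\nu_e),\dots,X_m(\nu_e)\}=T_{\nu_e}\Orb\otimes\mathbb C
 \qquad(\operatorname{Re}\lambda\ge0)
\end{equation}
holds. Equivalently, $\nu_e$ is a hyperbolic sink of $F_k$ for some $k$ with $k(\nu_e)=\alpha_e$.

At a zero of $F_k$ where all $X_a$ vanish, the linearization is Hamiltonian and has trace zero. So some $X_a$ is nonzero at each hyperbolic sink.

\begin{lemma}\label{l:steer}
Assume \textup{(A1)}, \textup{(A2)} and \eqref{e:hautus}. Let $(F_{k^0},V_0)$ be strict with $k^0(\nu_e)\ne\alpha_e$, and put $\ell=\langle\alpha_e-k^0(\nu_e),\cdot\rangle$. Then there is $k^1$, with $k^1(\nu_e)=\alpha_e$ and $\ell(k^1-k^0)>0$ on $\Orb$, such that $\nu_e$ is a hyperbolic sink of $F_{k^1}$ whose basin contains all sinks of $F_{k^0}$.
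\end{lemma}

\begin{proof}
Call $k$ admissible if $\ell(k-k^0)>0$ everywhere. This is a convex condition, and the admissible constants form an open half-space. Let $S$ be the set where the rank condition holds. Its complement is finite, so $S$ is connected. By analyticity the rank is constant along the flows of $X_H$ and $X_a$ (\cite[Ch.~5]{AS04}). Hence $S$ is invariant, and all $X_a$ vanish outside $S$. So $S$ contains $\nu_e$ and the sinks of $F_{k^0}$.

The fields $F_\alpha$, with $\alpha$ an admissible constant, preserve the finite Liouville volume of $S$ and are bracket generating there. A bracket generating family of Poisson stable fields on a connected manifold is controllable (\cite{L74}, \cite[Ch.~8]{AS04}). Thus each sink is joined to $\nu_e$ by finitely many forward trajectories of such fields.

By \eqref{e:hautus} and a cutoff, there is an admissible $k$ with $k(\nu_e)=\alpha_e$ for which $\nu_e$ is a hyperbolic sink. We enlarge its basin $\mathcal B$ backwards along these trajectories, one at a time, as is done for patchy feedbacks in \cite{AB99}. It suffices to prove the following. Let $P\subset\mathcal B$ be finite and let $\nu(t)$ be a trajectory of an admissible $F_\alpha$ with $\nu(0)\notin\mathcal B$ and $\nu(T)\in\mathcal B$. Then some admissible $k'$, equal to $k$ near $\nu_e$, has $P$ and $\nu(0)$ in its basin.

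Let $W$ be a Lyapunov function on $\mathcal B$. By Sard's theorem $W(\nu(t))$ has a regular value $c$ which exceeds $W$ on $P\cup\{\nu(T)\}$. Let $\nu_1$ be the first point of the trajectory in $\{W\le c\}$. There both $F_\alpha W$ and $F_kW$ are negative. Let $k'=k$ on $\{W\le c\}$, let $k'=\alpha$ outside $\{W<c+\eta\}$, and use convex combinations in between. For small $\eta$ the trajectory of $F_{k'}$ from $\nu(0)$ reaches the level $c+\eta$ close to $\nu_1$. Near $\nu_1$ all the convex combinations have bounded speed and decrease $W$ at a rate bounded away from zero. So the trajectory enters $\{W\le c\}$, and then converges to $\nu_e$.
\end{proof}

\subsection{Removal of the unwanted minima}\label{ss:min}
The next step uses that $\alpha$ is a state of \eqref{e:sys} whose rate can be chosen freely.

\begin{proposition}\label{p:min}
Let $(F,V_0)$ be a strict pair and $g$ a vector field on $\Orb$. Suppose that $F(\nu_e)\ne0$, and that $\nu_e$ is a hyperbolic sink of $F+g$ whose basin $\mathcal B$ contains all sinks of $F$. Then there is a strict pair $(Z,h)$ on $\Orb\times\R$ with
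\[
 Z=F+zg+w_0(\nu,z)\,\partial_z ,
\]
such that $Z$ has two more zeros than $F$ and its only sink is $(\nu_e,1)$. For large $|z|$ one has $\partial_zh=\eps\operatorname{sign}z$ with a constant $\eps>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a well at each sink.}
Let $W$ be a Lyapunov function of $F+g$ on $\mathcal B$, and let $p$ be a sink of $F$. Since $p\ne\nu_e$, we have $gW(p)=(F+g)W(p)<0$. The flow box theorem and the Morse lemma with parameters give coordinates $(y,\xi)\in\R^{n-1}\times\R$, centered at $p$, in which $g$ is a positive multiple of $\partial_\xi$ and
\[
 V_0=V_0(p)+Q(y)+\xi^2 .
\]
The $y$-component $f$ of $F$ satisfies $dQ(y)\cdot f(y,0)\le-c|y|^2$. Fix a small box $B_p=\{|y|\le3r,\ |\xi|\le2\xi_0\}\subset\mathcal B$ on which $gW<0$, and which contains neither $\nu_e$ nor another zero of $F$. Take the boxes disjoint, and take $r$ so small that $W(p)-W$ has the sign of $\xi$ for $\xi_0\le|\xi|\le2\xi_0$.

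For small $\delta>0$ the field $f(\cdot,\delta)$ has a zero $y_\delta=O(\delta)$. As $f(\cdot+y_\delta,\delta)$ vanishes at $0$ and is $C^1$-close to $f(\cdot,0)$,
\begin{equation}\label{e:shift}
 dQ(y-y_\delta)\cdot f(y,\delta)\le-\tfrac c2|y-y_\delta|^2 .
\end{equation}
Let $\tilde Q=Q(y-\sigma(\xi/\delta)y_\delta)$. Then $|\partial_\xi\tilde Q|<L$ with $L$ independent of $\delta$. Choose a function $\omega(\xi)$, equal to $\xi^2$ near $0$, with $0<\omega'\le2L$ on $(0,\delta)$, $\omega'\ge L$ on $[\delta/4,3\delta/4]$, $\omega'<0$ outside $[0,\delta]$, and $\omega''(\delta)<0$. Put
\[
 G=\tilde Q+\omega(\xi)-3L\,\sigma(|y|/r-1)\,\xi .
\]
Then $\partial_\xi G<0$ outside $D=\{|y|<2r,\ 0\le\xi\le\delta\}$. For $|y|\le r$ the zeros of $\partial_\xi G$ are exactly $\xi=0$ and $\xi=\delta$. On the rest of $D$ we have $d_yG\cdot f=dQ\cdot f(y,0)+O(\delta)<0$. Together with \eqref{e:shift} this shows that $FG<0$ wherever $gG=0$, except at $p$ and at $q=(y_\delta,\delta)$. The point $q$ is a nondegenerate critical point of $G$ of index one.

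Choose a cutoff $\chi=\chi_1(y)\chi_2(\xi)$, supported in the interior of $B_p$, equal to $1$ for $|y|\le2r$, $|\xi|\le\xi_0$, and with $\xi\chi_2'\le0$. Define
\[
 U=W+\chi\,\big(W(p)+\eta G-W\big).
\]
For small $\eta>0$ the bracket has the sign of $\xi$ where $\chi_2'\ne0$. Hence $gU<0$ on $B_p\setminus D$, while $U=W(p)+\eta G$ near $D$. Do this in every box, and put $U=W$ on the rest of $\mathcal B$.

\emph{Step 2: three ordered feedbacks.}
We choose a function $z_1$ such that $(F+z_1g,U)$ is strict on $\mathcal B$. Outside the supports of the cutoffs take $z_1=1$, and near $p$ take $z_1=0$. Near $q$ make the $\xi$-component of $F+z_1g$ a large positive multiple of $\xi-\delta$. This gives strictness at $q$, by \eqref{e:shift} and $\omega''(\delta)<0$. Near any other point of a box take a constant: zero if $gU=0$, large and positive if $gU<0$, large and negative if $gU>0$. The last case occurs only for $\xi>0$.

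The derivative of $U$ is affine in $z_1$, so a partition of unity glues these choices. We obtain $z_1$ which equals $1$ outside a compact subset of the open boxes, and which is nonnegative outside a compact subset of their halves $\xi>0$.

Take a smooth $z_0\le\min(0,z_1)$ supported in these halves, and a smooth $z_2\ge\max(1,z_1)$ equal to $1$ outside the boxes. Put $F^i=F+z_ig$. Since $gV_0>0$ for $\xi>0$ and $gW<0$ on the boxes, the pairs $(F^0,V_0)$ and $(F^2,W)$ are strict, with the zeros of $F$ and of $(F+g)|_{\mathcal B}$, respectively.

\emph{Step 3: three energies.}
Choose $c_0$ such that $K=\{W\le c_0\}$ contains $\nu_e$ and the boxes in its interior, and $F$ has no zero on $\partial K$. Take $V_1>V_0$ on $\Orb$ with $V_1=U+c_1$ near $K$, where $c_1$ is a large constant. Then subtract from $V_1$, near each sink $p$, a nonincreasing function of $V_0$. We take it supported in a small neighborhood of $p$ on which $z_0=z_1=0$, and so large that $V_1(p)<V_0(p)$. The pair $(F^1,V_1)$ is still strict near $K$.

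Let $V_2=W+c_1+c_2(W-c_0)$ near $K$, with $c_2>0$ so large that $V_2<V_1$ in the interior of $K$. Extend it so that $V_2>V_1$ outside $K$. The differences $d_j=V_j-V_{j-1}$, $j=1,2$, have two properties:
\begin{enumerate}[(i)]
\item $\{d_2\le0\}=K$, and $\{d_1\le0\}$ lies in the interior of $K$.
\item On $\{d_j=0\}$ we have $z_{j-1}=z_j$, and both $F^jV_{j-1}$ and $F^jV_j$ are negative.
\end{enumerate}
Call $\nu_e$, the points $q$ and the zeros of $F$ marked. No $d_j$ vanishes at a marked point. Let $\bar d_j$ be smooth, with the same sign and zeros as $d_j$, and equal to $\pm1$ near the marked points. Put $\bar d_0=-1$ and $\bar d_3=1$.

\emph{Step 4: the switch.}
Let $\zeta(s)$ be smooth and nondecreasing, with $\zeta=0$ on $[-1,3]$ and $\zeta'=1$ outside $[-2,4]$. For $(\nu,s)\in\Orb\times\R$ define
\begin{align*}
 \bar z&=z_0+\sigma(s)(z_1-z_0)+\sigma(s-1)(z_2-z_1)+\zeta(s),\\
 \bar V&=V_0+\sigma(s)d_1+\sigma(s-1)d_2,\\
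 h&=\bar V+\eps\int_0^s\Big(-1+\sum_{i=0}^2\sigma(t-i+\tfrac12)(\bar d_{i+1}-\bar d_i)\Big)dt .
\end{align*}
We determine the set $\Sigma=\{\partial_sh=0\}$.
\begin{itemize}
\item For $s\le-\frac14$ we have $\partial_sh=-\eps$, and for $s\ge\frac94$ we have $\partial_sh=\eps$.
\item For $|s-j+\frac12|\le\frac14$, $j=1,2$, we have $\partial_sh=\sigma'(s-j+1)d_j+\eps\bar d_j$. This vanishes exactly where $d_j=0$.
\item For $|s-i|\le\frac14$, $i=0,1,2$, we have $\bar V=V_i$ and $\bar z=z_i$, and $\eps^{-1}\partial_sh$ is a convex combination of $\bar d_i$ and $\bar d_{i+1}$. It vanishes only if $\bar d_i\bar d_{i+1}\le0$. For $i=0,1$ this excludes the sinks of $F$. For $i=1,2$ it forces $\nu\in K$, by (i).
\end{itemize}
Thus $\Sigma$ is compact and independent of $\eps$. By (ii) and strictness of the three pairs, $(F+\bar zg)\bar V<0$ on $\Sigma$ except at the points
\[
 (\nu,0)\ \text{ with $\nu$ a zero but not a sink of $F$},\qquad(q,1),\qquad(\nu_e,1),\qquad(\nu_e,2).
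\]
Near the marked points the integral in $h$ does not depend on $\nu$. By compactness, the same inequality therefore holds for $h$ if $\eps$ is small.

Near an exceptional point $(\nu,i)$ we have $F+\bar zg=F^i$, and $h$ is the sum of $V_i$ and a function of $s$. The latter has a nondegenerate minimum at $s=i$ for $i=0,2$, and a nondegenerate maximum for $i=1$. So the points $(\nu,0)$ have positive index, and the other three types have indices $2$, $1$ and $0$. There is one point $q$ for each sink of $F$, which gives the stated count. The choice $\dot s=-\partial_sh$ is strict near the exceptional points. Near any other point a large multiple of it makes $\dot h$ negative. A partition of unity yields a strict pair for the system $\dot\nu=F+\bar zg$.

Finally, $\partial_s\bar z\ge0$ because $z_0\le z_1\le z_2$. Take a compactly supported $\vartheta(s)$ with $\vartheta'>0$ on $[-2,4]$ and $\vartheta(2)=0$. For small $\eps'>0$ the function $z=\bar z+\eps'\vartheta$ has $\partial_sz>0$, so $(\nu,z)$ are global coordinates on $\Orb\times\R$. Apply Lemma~\ref{l:strict}(2) to the perturbation $\eps'\vartheta g$. It does not move the sink, where $z=z_2(\nu_e)=1$. In the coordinates $(\nu,z)$ the resulting pair has the required form.
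\end{proof}

\subsection{Interconnection and damping assignment on the whole orbit}

\begin{theorem}\label{t:main}
Let $\du$ and $\gu$ be finite dimensional, and let $\Orb\subset\du^*$ be a compact coadjoint orbit of positive dimension. Assume \textup{(A1)} and \textup{(A2)} for some $C$ and $\alpha_0$. Let $x_e=(\nu_e,\alpha_e)\in\Orb\times\gu^*$ satisfy $F_{\alpha_e}(\nu_e)=0$. Then the following are equivalent.
\begin{enumerate}[\upshape(1)]
\item
The point $x_e$ is linearly stabilizable, that is, \eqref{e:hautus} holds.
\item
Some $C^1$ feedback makes $x_e$ a hyperbolic sink of \eqref{e:LP} on $\Orb\times\gu^*$.
\item
There is a polynomial feedback $\mathcal U(\nu,\alpha)$ for which \eqref{e:LP} has the form \eqref{e:IDA} on all of $\Orb\times\gu^*$. Here $\Pi_d$ and $\mathcal R_d$ are smooth tensors on this manifold, and $\mathcal R_d$ is positive definite. The Hamiltonian $h_d$ is the restriction of a polynomial, and it is a proper Morse function, bounded below, whose only local minimum is $x_e$.
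\end{enumerate}
In \textup{(3)} every solution converges to an equilibrium, and the basin of $x_e$ is open, dense and of full measure in $\Orb\times\gu^*$. One can arrange that $h_d$ has exactly two more critical points than $V$.
\end{theorem}

\begin{proof}
Under (3), the closed loop and $h_d$ form a strict pair, which gives (2). As $h_d$ is proper and bounded below, every solution converges to one of finitely many hyperbolic equilibria. All stable manifolds other than that of $x_e$ have positive codimension. This proves the statement about the basin.

If \eqref{e:hautus} fails, then $A_e$ has a left eigenvector, with $\operatorname{Re}\lambda\ge0$, which annihilates all $X_a(\nu_e)$. Extended by zero on $\gu^*$, it is a left eigenvector of every closed loop linearization. So (2) implies (1).

Assume (1), and take $(F_{k^0},V_0)$ from Proposition~\ref{p:base}. Some $X_a(\nu_e)$ is nonzero, so by Lemma~\ref{l:strict}(2) we may assume $F_{k^0}(\nu_e)\ne0$. Then $k^0(\nu_e)\ne\alpha_e$, and Lemma~\ref{l:steer} provides $k^1$. Apply Proposition~\ref{p:min} to $F=F_{k^0}$ and $g=F_{k^1}-F_{k^0}$. Because $\ell(k^1-k^0)>0$, the formula
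\[
 \alpha=k^0(\nu)+z\,(k^1-k^0)(\nu)+\beta,\qquad z\in\R,\quad\beta\in\ker\ell,
\]
defines global coordinates, in which $\dot\nu=F+zg+\sum\beta_aX_a$. Choose $w$ such that
\[
 \dot z=w_0(\nu,z),\qquad\dot\beta=-\beta-\operatorname{pr}(X_1h,\dots,X_mh),
\]
where $\operatorname{pr}$ is the orthogonal projection onto $\ker\ell$. The function $h_1=h+\frac12|\beta|^2$ has derivative $Zh-|\beta|^2$. So it forms a strict pair with the closed loop, and the only sink is $x_e$.

It remains to make $h_1$ and $w$ polynomial. Let $\mathcal E=\sum\alpha_a\partial/\partial\alpha_a$. Since $\mathcal Ez=z+O(1)$ and $\mathcal E\beta=\beta+O(1)$, there is $\varrho$ with $\mathcal Eh_1\ge1$ for $|\alpha|\ge\varrho$. Approximate $h_1$ and $w$ in $C^2$ on $\{|\alpha|\le4\varrho\}$ by polynomials $h_2$ and $w_2$ with the same $1$-jets at the equilibria $x_i$. With $\varphi=\prod_i|x-x_i|^2$ set
\[
 h_d=h_2+\varphi\,\Big(\frac{|\alpha|}{3\varrho}\Big)^{2j},\qquad
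 w_d=w_2-\varphi\,\Big(\frac{2|\alpha|}{3\varrho}\Big)^{2l}\alpha .
\]
Take the approximation close and $j$ large. Then $h_d$ is $C^2$-close to $h_1$ on $\{|\alpha|\le2\varrho\}$, and there it forms a strict pair with the closed loop of $w_2$. Moreover $\mathcal Eh_d\ge\frac12$ for $|\alpha|\ge\varrho$. Indeed, the added term has positive $\mathcal E$-derivative there, and this derivative dominates $\mathcal Eh_2$ for $|\alpha|\ge4\varrho$. Thus $h_d$ is proper and bounded below.

The second term of $w_d$ contributes $-\varphi\,(2|\alpha|/3\varrho)^{2l}\,\mathcal Eh_d$ to $\dot h_d$. This is $O((2/3)^{2l}\varphi)$ for $|\alpha|\le\varrho$, and negative for $|\alpha|\ge\varrho$. For large $l$ it dominates the remaining polynomial terms on $|\alpha|\ge2\varrho$. So the closed loop of $w_d$ forms a strict pair with $h_d$, with the same equilibria and indices. Now $\mathcal U=w_d-\ad(\delta h_0/\delta\alpha)^*\alpha$ is polynomial, and Lemma~\ref{l:strict}(3) provides $\Pi_d$ and $\mathcal R_d$.
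\end{proof}

\begin{remark}\label{r:cone}
Global asymptotic stability is impossible, because $\Orb\times\gu^*$ is not contractible. On the other hand, \eqref{e:sys} is homogeneous. If $w$ is a feedback for $\Orb$ and $c>0$, then $c^2w(\nu/c,\alpha/c)$ produces the same phase portrait over $c\,\Orb$.
\end{remark}

\section{Satellite with a rotor}\label{s:sat}

As in \cite[Section~3]{H23}, let $\D=\mathrm{SO}(3)$, $\G=S^1$, $\A_0=e_3^\top$ and $\mu_0=\diag(\lambda_1,\lambda_2,I_3)$ with $\lambda_1<\lambda_2<I_3$. The rotor is thus aligned with the third principal axis. Let $\Orb$ be the unit sphere and let $x_e=(e_2,0)$ be the unstable rotation about the middle axis.

The field $X_1$ generates rotations about $e_3$, and $X_H\nu_3$ is a nonzero multiple of $\nu_1\nu_2$. Hence $[X_1,X_H]\nu_3$ is a nonzero multiple of $\nu_1^2-\nu_2^2$, and the rank condition holds except at $\pm e_3$.

Take $\alpha_0=0$, and choose a multiple $C$ of $e_3^\top$ such that $\mu_C=\diag(\lambda_1,\lambda_2,\lambda)$ with $\lambda_1<\lambda<\lambda_2$. Then $V$ has the six nondegenerate critical points $\pm e_i$, so (A1) holds. The function $N$ is a nonzero multiple of $\nu_1\nu_2$. If it vanishes along a trajectory of $X_V$, then $\nu_3$ is constant and, by analyticity, $\nu_1$ or $\nu_2$ vanishes identically. Such a trajectory is constant. So the critical points are the only common zeros of the $X_V^jN$.

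At $\pm e_3$ the fields $F_{\rm db}$ and $X_V$ have the same linearization. It is a hyperbolic saddle, since $\lambda$ is the middle moment of $\mu_C$. At $\pm e_1$ and $\pm e_2$ the vector $X_1$ is tangent to the equator and $d(\nu_1\nu_2)(X_1)\ne0$. So $DX_V\,X_1$ is transverse to the equator, and Lemma~\ref{l:kalman} applies. This proves (A2). The same argument for $X_H$ at $e_2$ proves \eqref{e:hautus}. Theorem~\ref{t:main} and Remark~\ref{r:cone} now give:

\begin{corollary}
There is a polynomial rotor torque for which the satellite is an IDA system on $S^2\times\R$ with eight equilibria, and $(e_2,0)$ attracts an open dense set of full measure. Its homogeneous extension is a smooth torque on $\{\nu\ne0\}$ for which almost every solution converges to $(|\nu(0)|\,e_2,0)$.
\end{corollary}

The closed loop of \cite[Section~3]{H23} is invariant under the half turn about $e_3$. Hence the basins of $(e_2,0)$ and $(-e_2,0)$ are congruent, and neither has full measure.

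\section{Generalized rigid bodies with a single rotor}\label{s:body}

Let $\D$ be compact and semisimple, and let $\G=S^1$. Identify $\du^*=\du$ by an invariant inner product. The steady rotations on $\Orb$ are the points $(\nu_e,0)$ with $X_H(\nu_e)=0$.

\begin{corollary}\label{c:body}
Fix an orbit $\Orb$ of positive dimension. For all $(\mu_0,\A_0)$ outside a set of measure zero, $H|_\Orb$ is a Morse function and Theorem~\textup{\ref{t:main}(3)} holds for every steady rotation on $\Orb$.
\end{corollary}

\begin{proof}
We use the quadratic form $H$ and the element $b\in\du$ as parameters. By Fubini's theorem we may fix $b$ such that distinct roots take distinct values on it, with respect to a Cartan subalgebra $\tor\ni b$. We claim that almost every $H$ has the following properties.
\begin{enumerate}[(a)]
\item $H$ is not constant along any non-constant trajectory of $X_1$.
\item At each zero of $X_1$, the vector $X_H$ is cyclic for $DX_1$.
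\item At each zero of $X_H$, the map $DX_H$ is invertible and $X_1$ is cyclic for it.
\end{enumerate}
All sets below are semialgebraic. Let $d$ be the dimension of the space of quadratic forms.

(a) Consider the set of $\nu\in\Orb$ whose nonzero root components belong exactly to a given set of $k\ge2$ roots, where opposite roots are counted separately. This set has dimension at most $k$, because the projection $\Orb\to\tor^\perp$ has finite fibers. Indeed, the homogeneous invariant polynomials of positive degree are constant on $\Orb$, and their only common zero in $\tor\otimes\mathbb C$ is $0$. So each fiber lies in a bounded complex affine variety, which is finite.

Along the flow of $X_1$ the curve $\nu(t)$ has $k$ distinct nonzero frequencies. Their pairwise sums take at least $2k-2$ nonzero values, and all of these occur in $\nu(t)\otimes\nu(t)$. So constancy of $H(\nu(t))$ imposes at least $2k-2$ independent linear conditions on $H$. The set of such pairs $(\nu,H)$ has dimension at most $k+d-(2k-2)\le d$. Each of its nonempty fibers over $H$ contains a trajectory, so the exceptional $H$ form a set of dimension less than $d$.

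(b) The zeros of $X_1$ form the finite set $\Orb\cap\tor$. There $DX_1$ has simple spectrum, and $H\mapsto X_H(\nu)$ is onto $T_\nu\Orb$.

(c) By (b) we may restrict to points with $X_1(\nu)\ne0$. The equation $X_H(\nu)=0$ imposes $n$ linear conditions on $H$. Since $\nu\perp T_\nu\Orb$, adding quadratic forms in the $T_\nu\Orb$-component preserves these conditions and makes $DX_H(\nu)$ an arbitrary Hamiltonian matrix. Some invertible Hamiltonian matrix has simple spectrum, and the symplectic group is transitive on nonzero vectors. So failure of (c) at $\nu$ is a further nontrivial polynomial condition. The exceptional pairs $(\nu,H)$ form a set of dimension at most $n+(d-n-1)<d$. This proves the claim.

Suppose that the rank condition fails somewhere. The set where it fails is compact and invariant under the flows of $X_H$ and $X_1$. Let $\nu$ minimize $b$ on this set. The $X_1$-trajectory of $\nu$ consists of minimizers, so $X_1H=-X_Hb=0$ along it. By (a), $X_1(\nu)=0$. By (b), the brackets $\ad_{X_1}^jX_H$ span $T_\nu\Orb$, a contradiction. So (A1) holds. With $C=0$ and $\alpha_0=0$, property (c) gives both (A2), by Lemma~\ref{l:kalman}, and \eqref{e:hautus} at every steady rotation.
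\end{proof}

\section{Comparison with earlier CL and IDA-PBC results}

The feedback of \cite{H23} is subject to an index restriction of the kind familiar from \cite{vdS86}.

\begin{proposition}\label{p:index}
Suppose that the feedback of \cite[Theorem~2.13]{H23}, for some choice of its parameters $C$, $G$ and $s=\pm1$, makes $x_e$ asymptotically stable in $\Orb\times\gu^*$. Then the Hessian of $h_0(\cdot,\alpha_e)|_\Orb$ at $\nu_e$ has at most $m$ negative or at most $m$ positive eigenvalues.
\end{proposition}

\begin{proof}
Take $V$ and $N$ with $\alpha_0=0$, and let $G\beta=\alpha+C\nu+N(\nu)$. By \cite[(2.26)]{H23}, the function $sV+\frac12|G\beta|^2$ has derivative $-|N|^2-|G\beta|^2$ along the closed loop. So $N=\beta=0$ at $x_e$, which gives $\alpha_e=-C\nu_e$. By asymptotic stability, $sV$ has a local minimum on $\Orb$ at $\nu_e$. The difference $V-h_0(\cdot,\alpha_e)$ is a quadratic polynomial on $\du^*$ which is critical at $\nu_e$. Its Hessian $\mu_0^{-1}\A_0^*C$ has rank at most $m$, and the claim follows.
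\end{proof}

In the situation of Corollary~\ref{c:body} we have $m=1$, and $\Orb$ has homology only in even degrees. By the Morse inequalities at least $\chi(\Orb)-2$ steady rotations have index between $2$ and $n-2$, where $\chi$ is the Euler characteristic. Proposition~\ref{p:index} excludes all of them, whereas Corollary~\ref{c:body} stabilizes each of them almost globally. For a regular orbit of $\mathrm{SU}(k)$ one has $\chi(\Orb)=k!$.

The asymptotic stability results of \cite{BCLMW00,H23} rest on a definite second variation and on LaSalle's principle. In Theorem~\ref{t:main} the first is replaced by \eqref{e:hautus}, which is necessary for exponential stability. The second is replaced, away from finitely many points, by the rank condition.

Criteria for stabilizability by IDA-PBC are known for linear mechanical systems and for one degree of underactuation (\cite{Ch14,GSZ19}). They are local, and they keep the Hamiltonian of mechanical type, which we do not. By \cite{OSME02} an asymptotically stable closed loop can be rewritten in IDA form, but this presupposes a stabilizing feedback and concerns only its basin. Almost global stabilization by continuous feedback has been obtained for particular systems (\cite{A01}) and by blending density functions (\cite{RC01}). Theorem~\ref{t:main} provides the feedback together with a Morse Hamiltonian and an IDA structure over the whole orbit. We do not know how far (A2) can be weakened, and the proof gives no bound on the degrees of $\mathcal U$ and $h_d$.

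\end{document}
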